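# A HOPFIELD READOUT EITHER FOLLOWS A GRADIENT OR SIMULATES EVERY FLOW

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A modern Hopfield network weights its stored patterns by a softmax of their scores and moves the query with a readout. Recent work shows that several such networks have no energy in a constant metric. That leaves open whether they have an energy of another kind, and how they can behave if they do not. We prove a dichotomy for two broad classes of networks in dimension $d\ge3$. Either every step follows the gradient of an explicit function, or the networks are *universal*: by choice of the stored patterns, they simulate every smooth vector field in dimension $d-3$, to any accuracy and on an open set of queries. The first class pairs a continuous distance, which need not be smooth or convex, with any balanced readout. There the dichotomy holds at each fixed temperature. The second class pairs a smooth divergence with the weighted-average readout. There, with the temperature free, the only scores that escape universality are monotone functions of a Bregman divergence. Universality excludes every continuous energy, and for $d\ge6$ it gives chaos on an open set of memories. In particular, the adaptive Hopfield score with any non-constant, positive, monotone gate is universal under the weighted average. No state-dependent metric can therefore give it an energy for all memories, which answers an open question. We also answer a second one: a coordinatewise weighted average gives the same score both an exact energy and one-step retrieval.

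## 1 INTRODUCTION

A modern Hopfield network holds patterns $\xi_1,\dots,\xi_M\in\mathbb R^d$ and updates a query $x$ by a map $T$. The map is assembled from a score, a softmax and a readout (Millidge et al., 2022). With the dot product as score and the weighted average of the patterns as readout, $T$ lowers an energy (Ramsauer et al., 2021). Later models keep this *pattern readout* and replace the score, for example by the Manhattan distance (Millidge et al., 2022) or by a learned sum of sorted coordinate errors (Wang et al., 2026).

Anonymous (2027) asks which scores give an energy under a given readout. That paper considers concave–convex energies in a constant metric. It classifies the scores whose gradient is a fixed per-pattern vector plus a shared term, and it excludes other maps through their Jacobian eigenvalues. An eigenvalue at a moving state, however, cannot exclude a general Lyapunov function. The experiments in that paper even suggest that one may exist. Four of the six excluded maps that it iterates converge, and so does the sorted score with a monotone gate under the pattern readout. The paper closes by asking whether a monotone gate suffices under a state-dependent metric, and whether preconditioning can speed up its gradient readout without losing descent.

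We take up the questions behind these. *Which pairs of score and readout have an energy of any kind? What can the remaining pairs do?*

One might expect the remaining pairs to be only mildly worse. They score and read out the same patterns, and a distance is symmetric in its two arguments. We show that these symmetries impose almost no restriction. Once the readout fails to match the score, however slightly, a suitable memory makes the network run any prescribed flow in all but three of its dimensions.

The proof has two parts. We first arrange the patterns so that the state stays near a hypersurface. Their density creates an arbitrary gradient field along it, and the mismatch adds a drift in one fixed direction. We then show that one such direction is enough. It drives a clock, the gradient pushes the other coordinates in different directions at different phases, and the time spent in each phase sets the average velocity.

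**Contributions.**

1. For distance scores and balanced readouts, we prove that at each temperature the update is a gradient step or the networks are universal (Theorem 1).
2. For smooth divergence scores under the pattern readout, we prove that the score is a monotone function of a Bregman divergence or the networks are universal (Theorem 2). This identifies all non-degenerate analytic scores that always have an energy (Corollary 1).
3. We show that universality gives non-convergence and chaos that survive perturbations of the patterns (Corollary 2).
4. We answer both closing questions of Anonymous (2027), the first negatively (Corollary 3) and the second positively (Proposition 3).

## 2 SETTING: ENERGIES, TRAPS AND WHAT "SIMULATES" MEANS

**Retrieval maps.** Let $\Omega\subseteq\mathbb R^d$ be open and convex, with $d\ge3$ unless stated otherwise. A *memory* is a finite non-empty set of distinct patterns in $\Omega$. Given a continuous score $s(\xi,x)$ and an inverse temperature $\beta>0$, put

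$$T(x)=x+\sum_\mu p_\mu(x)\,v(\xi_\mu-x),\qquad p_\mu(x)=\frac{e^{\beta s(\xi_\mu,x)}}{\sum_\nu e^{\beta s(\xi_\nu,x)}}. \tag{1}$$

The continuous function $v$ is the readout. The pattern readout is $v(z)=z$, and we use other readouts only when $\Omega=\mathbb R^d$. The patterns carry no weights, biases or separate values.

**Definition 1: Energy and trap.** An *energy* for $T$ is a continuous $E:\Omega\to\mathbb R$ with $E(Tx)<E(x)$ whenever $Tx\ne x$. A *trap* is a non-empty compact set $A\subset\Omega$ that contains no fixed point and satisfies $T(A)\subset\operatorname{int}A$.

An energy may depend on the memory and the temperature in any way. A trap excludes every energy, because $E$ cannot decrease from its minimiser over $A$. Inside a trap the step length is bounded away from zero, so no query there converges.

Write $\mathbb B$ for the closed unit ball of $\mathbb R^{d-3}$, which is a point when $d=3$. Write $\mathbb T$ for the closed three-dimensional solid torus.

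**Definition 2: Universal family.** A family of retrieval maps is *universal* if the following holds for every smooth vector field $X$ on $\mathbb R^{d-3}$ and every $\varepsilon\in(0,1)$. There are a map $T$ in the family, a time step $\tau\in(0,\varepsilon)$, a compact $A\subset\Omega$, and a homeomorphism $A\to2\mathbb B\times\mathbb T$ with first component $\Pi$, such that every $x\in A$ with $\Pi(x)\in\mathbb B$ satisfies

$$Tx\in\operatorname{int}A,\qquad Tx\ne x,\qquad \big|\Pi(Tx)-\Pi(x)-\tau X(\Pi x)\big|<\varepsilon\tau. \tag{2}$$

Seen through the decoder $\Pi$, the network is an Euler scheme for $X$ with velocity error below $\varepsilon$. This continues as long as the decoded state stays in $\mathbb B$. If $X$ points strictly into $\mathbb B$ and $\varepsilon$ is small, it continues forever. The queries concerned fill a set with non-empty interior.

## 3 WHAT A MISMATCH BETWEEN SCORE AND READOUT ALLOWS

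### 3.1 DISTANCE SCORES UNDER ANY BALANCED READOUT

A *distance score* is $s(\xi,x)=-\delta(\xi-x)$ on $\mathbb R^d$, where $\delta$ is continuous and even, and $\delta(z)\ge c|z|-C$ for some $c>0$ and $C$. Let $K$ be the probability density proportional to $e^{-\beta\delta}$. Call a readout *balanced* if it is odd, grows at most polynomially, and makes

$$\Sigma:=\int v(z)\,z^\top K(z)\,dz$$

symmetric positive definite. The pattern readout is always balanced, since $\Sigma$ is then the covariance of $K$.

**Theorem 1: On a distance score, a balanced readout is a gradient step or is universal.** Fix a distance score, a $\beta>0$ and a balanced readout. Exactly one of the following holds.

(i) There is a $C^1$ function $\Phi$ with $v(z)K(z)=-\Sigma\nabla\Phi(z)$. Then, for every memory,

$$T(x)=x-\frac{\Sigma\,\nabla E(x)}{\sum_\mu K(\xi_\mu-x)},\qquad E(x):=-\sum_\mu\Phi(\xi_\mu-x).$$

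(ii) The maps (1) at this $\beta$ form a universal family. Moreover, for some memory no $C^1$ function $E$ satisfies $\nabla E(x)\cdot(Tx-x)<0$ at every point that is not fixed.

*Proof sketch.* Store patterns with a nearly constant, slowly varying density. The displacement $Tx-x$ is then a series of differential operators applied to that density. If every term is a gradient, (i) holds. Otherwise the first term that is not a gradient has order at least three. The second derivative of the density across a hyperplane holds the state near that hyperplane. A higher derivative, chosen independently, creates a drift along it. The clock of Lemma 2 turns this drift into any flow.

The last sentence of (ii) excludes $Tx-x=-G(x)^{-1}\nabla E(x)$ for every positive-definite $G(x)$. In this class, then, state-dependent metrics rescue no pair that a constant metric with a variable step size does not already cover. In case (i), descent of the full step can still require a condition on its length. Corollary 3 supplies one for the pattern readout.

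### 3.2 SMOOTH SCORES UNDER THE PATTERN READOUT

We now drop translation invariance and use the pattern readout. For a smooth $\phi$ with positive-definite Hessian, the Bregman divergence is

$$B_\phi(\xi,x)=\phi(\xi)-\phi(x)-\nabla\phi(x)\cdot(\xi-x).$$

A *Bregman score* has the form

$$s(\xi,x)=b(x)-f_\xi\big(B_\phi(\xi,x)\big),$$

where each $f_\xi$ is continuous and non-decreasing on the range of $B_\phi(\xi,\cdot)$. The profile $f_\xi$ may vary with the pattern, but $\phi$ may not. The dot product is the case $\phi=b=\frac12|x|^2$ and $f_\xi(r)=r-\frac12|\xi|^2$.

**Proposition 1: A Bregman score always has an energy.** Let $F_\mu(r)=\int_0^re^{-\beta f_{\xi_\mu}(t)}dt$ and $E(x)=\sum_\mu F_\mu(B_\phi(\xi_\mu,x))$. Under the pattern readout,

$$E(x)-E(Tx)\ \ge\ Z(x)\,B_\phi(Tx,x),\qquad Z(x):=\sum_\mu F_\mu'\big(B_\phi(\xi_\mu,x)\big)>0.$$

This combines the bound-optimisation view of mean shift (Fashing & Tomasi, 2005) with the centroid identity of Banerjee et al. (2005b). Our result concerns all the other scores.

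Call $s$ *non-degenerate* if it is $C^\infty$ and its mixed Hessian on the diagonal, $G(x):=\nabla_x\nabla_\xi^\top s(x,x)$, is invertible everywhere. Call a non-degenerate score a *divergence score* if

$$s(\xi,x)=a(\xi)+b(x)-D(\xi,x),$$

where $D$ is smooth, $D(\xi,\xi)=0$, and $D(\xi,\cdot)$ is non-decreasing along every ray from $\xi$.

**Theorem 2: A divergence score is a Bregman score or is universal.** Let $s$ be a divergence score. Assume that $s$ is real-analytic, or that every $D(\xi,\cdot)$ has compact sublevel sets in $\Omega$. Under the pattern readout, exactly one of the following holds.

(i) The score is a Bregman score.

(ii) The maps (1), over all memories and temperatures, form a universal family.

Case (i) holds if and only if

$$\nabla_xD(\xi,x)\ \text{ is a scalar multiple of }\ G(x)(x-\xi)\quad\text{for all }\xi,x\in\Omega. \tag{3}$$

*Proof sketch.* Under (3), equality of mixed partial derivatives makes $G$ a positive function times a Hessian, which yields $\phi$. If (3) fails, some pattern $\xi_*$ pulls the state partly along a level set of its own score. We spread other patterns over that level set. Shifting them by order $1/\beta$ changes the weight of $\xi_*$ by order one, which lets us prescribe the sideways pull at each point. Lemma 2 then applies.

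The remaining non-degenerate scores fail for simpler reasons.

**Proposition 2: Every other non-degenerate score has a trap.** If a non-degenerate score is not a divergence score, then the pattern readout has a trap for some memory and temperature.

**Corollary 1: Only Bregman scores always have an energy.** For a real-analytic non-degenerate score under the pattern readout, the following are equivalent.

(a) There is an energy for every memory and temperature.

(b) No memory has a trap at any temperature.

(c) The score is a Bregman score.

### 3.3 FROM SIMULATION TO CHAOS

**Corollary 2: Universality gives robust traps and robust chaos.** In case (ii) of either theorem, there are a size $M$, a temperature and a non-empty open set of memories in $\Omega^M$ on which $T$ has a trap. If $d\ge6$, there is also such an open set on which $T$ has positive topological entropy on a compact forward-invariant set. For Theorem 1 the temperature is the given one.

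## 4 WHICH PUBLISHED SCORES ARE UNIVERSAL

The order-statistic score of Wang et al. (2026), on squared distances, has

$$\delta_{\mathbf c}(z)=\sum_{l=1}^dc_l\,z_{(l)}^2,\qquad z_{(1)}^2\le\dots\le z_{(d)}^2.$$

The vector $\mathbf c$ is the gate. The monotone gates trained by Anonymous (2027) satisfy $1=c_1\ge\dots\ge c_d>0$.

**Corollary 3: A monotone gate does not suffice in any metric.** Use the pattern readout and fix $\beta>0$.

(i) Let $\delta$ define a distance score and be non-decreasing along rays from the origin. If $\delta$ is a function of a positive-definite quadratic form, every memory has an energy. Otherwise case (ii) of Theorem 1 holds.

(ii) Case (ii) of Theorem 1 holds for $\delta_{\mathbf c}$ whenever $\mathbf c\ge0$ is not constant and $c_d>0$.

So every positive monotone gate is universal except a constant one, for which the sorting does nothing. Table 1 collects further cases. Appendix D verifies its rows.

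**Table 1: Verdicts by score and readout.** The function $\tanh$ acts coordinatewise. The entropic scores are taken on the positive orthant.

| Score | Readout | Verdict |
|---|---|---|
| Dot product, squared distance, Mahalanobis distance | pattern | energy |
| Generalised Kullback–Leibler divergence $\mathrm{KL}(\xi,x)$ | pattern | energy |
| Reverse Kullback–Leibler, Jensen–Shannon | pattern | universal |
| Order statistic, non-constant positive gate | pattern | universal at every $\beta$ |
| Manhattan, coordinatewise Huber, coordinatewise $\log\cosh$ | pattern | universal at every $\beta$ |
| Coordinatewise $\log\cosh$ | $\tanh$ | gradient step |
| Squared distance | $\tanh$ | universal at every $\beta$ |

The squared distance and $\log\cosh$ exchange sides when the readout changes. Neither score is safe by itself.

**A small example.** Non-convergence alone needs few patterns. In the plane, take the gate $(1,c)$ with $0<c<1/3$ and the four patterns $\pm(3,-1)$ and $\pm(-1,3)$. The diagonal is invariant, and $(t,t)$ maps to $(t',t')$ with

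$$t'=\tanh\big(\beta\Delta(t)/2\big),\qquad \Delta(t)=\delta_{\mathbf c}(3+t,\,t-1)-\delta_{\mathbf c}(3-t,\,1+t).$$

The function $\Delta$ is odd, and $\Delta(1)=12c-4<0$. Fix $t_0\in(0,1)$ with $\Delta(t_0)<0$. For large $\beta$ we have $t'<-t$ at $t_0$ and $t'>-t$ at $1$. Some $t$ between them has $t'=-t$, so its orbit has period two. Every pattern here scores highest at its own location. The cycle therefore does not come from the mutual best matches studied by Anonymous (2027, Proposition 3).

## 5 A READOUT THAT KEEPS THE ENERGY AND RETRIEVES IN ONE STEP

By Corollary 3, a guarantee for the sorted score requires a different readout. The gradient readout of Anonymous (2027) has an energy but is slow. Even with a single stored pattern, one step multiplies the error in the worst coordinate by $1-c_d$.

Let $1=c_1\ge\dots\ge c_d>0$. Let $g_\mu(x)$ be a permutation of $\mathbf c$ with $\delta_{\mathbf c}(\xi_\mu-x)=\sum_ig_{\mu i}(\xi_{\mu i}-x_i)^2$, and put $\bar g=\sum_\mu p_\mu g_\mu$. The *gated readout* is

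$$P(x)_i=\frac1{\bar g_i}\sum_\mu p_\mu\,g_{\mu i}\,\xi_{\mu i}.$$

**Proposition 3: The gated readout descends and jumps to the winning pattern.** Let $E(x)=-\log\sum_\mu e^{-\beta\delta_{\mathbf c}(\xi_\mu-x)}$. For every $x$, every choice of permutations at ties and every index $\nu$,

$$E(x)-E(Px)\ \ge\ \beta\sum_i\bar g_i\,(P(x)_i-x_i)^2,\qquad |P(x)-\xi_\nu|_\infty\ \le\ \frac{1-p_\nu(x)}{c_d}\max_\mu|\xi_\mu-\xi_\nu|_\infty .$$

The gradient readout at its largest permitted step is $x+\bar g\odot(Px-x)$. Thus $P$ is that step with the diagonal preconditioner $1/\bar g$. Since $\bar g_i\le1$, the decrease guaranteed here is at least the decrease $\beta\sum_i\bar g_i^2(P(x)_i-x_i)^2$ guaranteed there. If one score leads by a fixed margin, the error after a single step is exponentially small in $\beta$. The map is an expectation–maximisation step, in the spirit of Carreira-Perpiñán (2007).

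## 6 COST, SCOPE AND OPEN QUESTIONS

The simulations are slow and use many patterns, and we give no bound on either cost. The memories are constructed. They form open sets, but we do not claim that random or trained memories fall in them, so the results are consistent with the convergence that Anonymous (2027) observed. We report no experiments.

Theorem 1 does not cover discontinuous readouts or distances that grow sublinearly. Theorem 2 chooses the temperature along with the memory. Neither theorem covers a score that is both non-smooth and not translation-invariant, such as the adaptive network with its sorted dot-product base included. We leave open how many patterns a simulation needs, and whether the loss of three dimensions can be reduced.

## A TWO REDUCTIONS

### A.1 FROM WEIGHTED MEMORIES TO FINITE ONES

A *weighted memory* is a non-zero finite positive measure $\rho$ with compact support in $\Omega$. For a distance score we also allow a bounded positive density on $\mathbb R^d$. Its map is

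$$T_\rho(x)=x+\frac{\int v(\xi-x)\,e^{\beta s(\xi,x)}\,d\rho(\xi)}{\int e^{\beta s(\xi,x)}\,d\rho(\xi)}.$$

**Lemma 1: Finite memories approximate weighted ones.** On every compact set of queries, $T_\rho$ is a uniform limit of maps (1) at the same $\beta$.

*Proof.* For a distance score both integrands decay exponentially in $\xi$, uniformly over the queries. We may therefore truncate $\rho$ to compact support, and then normalise it. It is a weak limit of uniform measures on finite sets of distinct points in a fixed compact subset of $\Omega$. To see this, approximate it by finitely many atoms with rational masses and split each atom into nearby points. The integrands, indexed by the query, form a compact family of continuous functions. Both integrals therefore converge uniformly, and the denominator stays bounded away from zero. □

The conditions defining a trap, the conditions (2), and the conditions (4) below are all open under uniform perturbation of $T$ on a compact set. It is thus enough to construct weighted memories.

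### A.2 ONE DRIFT DIRECTION IS ENOUGH

Put $k=d-1$, and let $e_k$ be the last basis vector of $\mathbb R^k$.

**Definition 3: Following a field.** A family of maps *follows* a vector field $Y$ on $\mathbb R^k$ if the following holds for every closed ball $W$ about the origin and every $\varepsilon'>0$. There are a map $T$ in the family, a $\tau\in(0,\varepsilon')$ and a smooth embedding $\iota:2W\times[-1,1]\to\Omega$ such that, for $(w,t)\in W\times[-1,1]$,

$$T\iota(w,t)=\iota(w',t'),\qquad |t'|<1,\qquad |w'-w-\tau Y(w)|<\varepsilon'\tau. \tag{4}$$

**Lemma 2: A gradient and one drift give every flow.** Suppose a family follows $\nabla V+\chi e_k$ for all smooth compactly supported functions $V$ and $\chi$ on $\mathbb R^k$. Then it is universal.

*Proof.* Fix $X$ and $\varepsilon$. Only the values of $X$ on $\mathbb B$ matter, so assume that it has compact support. Write $\mathbb R^k=\mathbb R^{d-3}\times\mathbb R^2$, with coordinate $y$ on the first factor.

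*Step 1: a clock.* In the second factor take a smooth simple closed curve of length one, with arc length $\vartheta\in\mathbb R/\mathbb Z$. Choose it to contain an open straight segment $I$ with direction $e_k$. Near the curve use the orthogonal coordinates $(\vartheta,\varrho)$, where $\varrho$ is the signed distance. Then $|\nabla\varrho|=1$ and $|\nabla\vartheta|=1+O(\varrho)$. Over $I$ we have $\nabla\vartheta=e_k$.

Choose a smooth periodic $V_0(\vartheta)$ with $V_0'=1$ outside a compact subset of $I$. Choose a smooth $c(\vartheta)\in\mathbb R^{d-3}$, compactly supported in $I$, with

$$\int c\,d\vartheta=0,\qquad\int cc^\top d\vartheta=\mathrm{Id}.$$

Fix $a\in(0,1)$ with $a|X(y)\cdot c(\vartheta)|\le\frac12$ everywhere, and put $g=(1+aX(y)\cdot c(\vartheta))^{-1}$. For a small $\eta>0$ define

$$V=V_0(\vartheta)+\eta\,y\cdot c(\vartheta)-\tfrac12\varrho^2,\qquad \chi=g-V_0'(\vartheta)-\eta\,y\cdot c'(\vartheta).$$

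Use these formulas for $|y|\le4$ and $\varrho$ in a fixed small interval, and cut them off outside. The function $\chi$ vanishes unless $\vartheta\in I$, so $\chi e_k=\chi\nabla\vartheta$. In this region the field $Y=\nabla V+\chi e_k$ is therefore

$$\dot y=\eta\,c(\vartheta),\qquad\dot\vartheta=|\nabla\vartheta|^2g(y,\vartheta),\qquad\dot\varrho=-\varrho .$$

*Step 2: averaging.* For every $y$,

$$\int\frac{aX-c}{g}\,d\vartheta=\int(aX-c)(1+a\,c^\top X)\,d\vartheta=aX-aX=0 .$$

Hence $\psi(y,\vartheta):=\int_0^\vartheta(aX-c)/g$ is periodic in $\vartheta$. It is bounded together with its derivatives. Put $\Pi_0=y+\eta\psi$. For small $\eta$, the map $y\mapsto\Pi_0$ is a diffeomorphism of $\mathbb R^{d-3}$ at each $\vartheta$. The set

$$N=\{|\Pi_0|\le2,\ |\varrho|\le\eta\}$$

is thus the product of $2\mathbb B$ and an annulus. On $N$ the derivative of $\Pi_0$ along $Y$ is

$$\dot\Pi_0=\eta c+\eta(aX(y)-c)(1+O(\eta))+O(\eta^2)=a\eta\big(X(\Pi_0)+O(\eta)\big).$$

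Fix $\eta<1$ so that the last $O(\eta)$ term is below $\varepsilon/2$.

*Step 3: the network.* Take a ball $W\supset N$, and take $T,\tau,\iota$ from Definition 3 with a small $\varepsilon'$. Put $A=\iota(N\times[-1,1])$ and $\Pi(\iota(w,t))=\Pi_0(w)$. An annulus times an interval is a solid torus, so $A$ has the required form. For $w\in N$, Taylor's theorem and (4) give

$$\Pi_0(w')=\Pi_0(w)+\tau\big(\dot\Pi_0(w)+O(\varepsilon')\big),\qquad\varrho(w')=(1-\tau)\varrho(w)+O(\varepsilon'\tau).$$

The constants do not depend on $T$, $\tau$ or $\iota$. Let $|\Pi_0(w)|\le1$. For small $\varepsilon'$ we get $|\Pi_0(w')|<2$ and $|\varrho(w')|<\eta$, so the image lies in $\operatorname{int}A$. We also get $w'\ne w$, because $Y$ does not vanish on $N$. The last inequality of (2) holds with the time step $a\eta\tau$. □

## B PROOF OF THEOREM 1

*Step 1: the first term that is not a gradient.* The change of coordinates $x\mapsto\Sigma^{-1/2}x$, applied also to the patterns and to the values of $v$, preserves both alternatives. So assume $\Sigma=\mathrm{Id}$. The function

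$$\mathcal L(\zeta)=\int v(z)\,e^{\zeta\cdot z}K(z)\,dz$$

is analytic for complex $\zeta$ with small real part. Its homogeneous Taylor terms are

$$P_j(\zeta)=\frac1{j!}\int v(z)(\zeta\cdot z)^jK(z)\,dz .$$

They vanish for even $j$, because $vK$ is odd, and $P_1(\zeta)=\zeta$.

Suppose that every $P_j(\zeta)$ is parallel to $\zeta$ for all real $\zeta$. Then $\zeta_i\mathcal L_l=\zeta_l\mathcal L_i$ near zero, and by analytic continuation for all imaginary $\zeta$. By uniqueness of the Fourier transform, $vK$ is curl-free as a distribution. A continuous curl-free field on $\mathbb R^d$ is the gradient of a $C^1$ function. This gives $\Phi$, and the formula in (i) follows by differentiating $E$.

Otherwise let $m\ge3$ be the first index for which parallelism fails. For $j<m$, the first component of $P_j$ vanishes where $\zeta_1=0$. Hence $P_j(\zeta)=a_j(\zeta)\zeta$ for a homogeneous polynomial $a_j$ of degree $j-1$, with $a_1=1$ and $a_2=0$. Choose a unit vector $n$ with $P_m(n)$ not parallel to $n$. Choose orthonormal coordinates $u=(w,t)\in\mathbb R^k\times\mathbb R$, with $t=n\cdot u$, such that

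$$P_m(n)=p\,(e_k+\gamma n),\qquad p\ne0,\quad\gamma\in\mathbb R .$$

*Step 2: a slowly varying memory.* Fix $V$, $\chi$ and $W$ as in Lemma 2 and Definition 3. Let $r\to0$, and put $h=r^{m-1}$. Define

$$U(w,t)=-\frac{t^2}2+\frac{\chi(w)\,t^m}{p\,m!}+hV(w),$$

multiplied by a fixed compactly supported cutoff that equals one near $2W\times\{0\}$. Write $a_j(\partial)$ and $P_j(\partial)$ for the differential operators with these symbols, and put

$$L=\sum_{j=1}^{m-1}r^{j-1}a_j(\partial),\qquad f=\sum_{i=0}^m(1-L)^iU .$$

The coefficients of $1-L$ are $O(r^2)$. Therefore $f=U+O(r^2)$ and $Lf=U-(1-L)^{m+1}U=U+o(h)$ in every fixed $C^l$ norm.

Store patterns with the density $1+h^2f(r\xi)$, which is positive for small $r$. Since $\int vK=0$, the map in the coordinate $u=rx$ is

$$u'=u+\frac{r^2h^2F(u)}{1+O(h^2)},\qquad F(u):=\frac1r\int v(z)f(u+rz)K(z)\,dz .$$

All moments of $|v|K$ are finite. Taylor's theorem applied to $f$ gives, uniformly in $u$,

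$$F=\sum_{j=1}^mr^{j-1}P_j(\partial)f+O(r^m)=\nabla(Lf)+hP_m(\partial)f+o(h)=\nabla U+hP_m(\partial)U+o(h).$$

No derivative of $\delta$ or $v$ is used.

*Step 3: the motion near $t=0$.* Let $C=1+\sup|\gamma\chi|$, and consider $w\in W$ and $|t|\le Ch$. Since $m\ge3$,

$$\nabla U=-tn+h\nabla V+O(h^2).$$

The operator $P_m(\partial)$ annihilates $t^2$. When it acts on $\chi t^m$, every term retains a factor $t$ except the one in which all $m$ derivatives fall on $t^m$. Hence

$$P_m(\partial)U=\chi\,(e_k+\gamma n)+O(h).$$

With $\sigma=r^2h^2$ we obtain

$$w'=w+\sigma h\big(\nabla V+\chi e_k+o(1)\big),\qquad t'=(1-\sigma)t+\sigma h\big(\gamma\chi+o(1)\big).$$

For small $r$ the second equation gives $|t'|<Ch$. So (4) holds with $\tau=\sigma h$ and the linear embedding $\iota(w,t)=(w,Cht)/r$. Lemmas 1 and 2 prove universality.

*Step 4: no descent direction.* Apply the construction to $X(y)=-y$ with $\varepsilon=\frac12$, and let $A_0=\{x\in A:\Pi x\in\mathbb B\}$. By (2), $|\Pi(Tx)|<1$ on $A_0$, so $A_0$ is a trap.

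Because $\iota$ is linear, every damped map $x+\alpha(Tx-x)$ with $\alpha\in(0,1]$ also satisfies (4), with the same $\iota$ and the time step $\alpha\tau$. Step 3 of Lemma 2 then shows that it too maps $A_0$ into itself. Let $x$ minimise a $C^1$ function $E$ over $A_0$. Letting $\alpha\to0$ gives $\nabla E(x)\cdot(Tx-x)\ge0$, although $Tx\ne x$. This completes (ii).

The function $E$ in (i) satisfies the strict opposite inequality at every point that is not fixed. The two cases therefore exclude each other. □

## C PROOFS FOR SECTION 3.2

### C.1 PROOF OF PROPOSITION 1

Each $F_\mu$ is concave, because its derivative is non-increasing. The numbers $F_\mu'(B_\phi(\xi_\mu,x))$ equal $Z(x)p_\mu(x)$. For $y=Tx$, concavity gives

$$E(y)-E(x)\le Z(x)\sum_\mu p_\mu(x)\big[B_\phi(\xi_\mu,y)-B_\phi(\xi_\mu,x)\big].$$

The bracket is affine in $\xi_\mu$, and $\sum_\mu p_\mu\xi_\mu=y$. The sum thus equals $B_\phi(y,y)-B_\phi(y,x)=-B_\phi(y,x)$. □

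### C.2 PROOF OF THEOREM 2

The function $D$ is non-negative and vanishes on the diagonal, so its first derivatives vanish there too. With $z=x-\xi$ it follows that

$$D(\xi,x)=\tfrac12z^\top G(x)z+O(|z|^3).$$

In particular $G$ is symmetric and positive semidefinite. It is invertible, so it is positive definite.

A universal family contains a map with a trap, by taking $X(y)=-y$. Proposition 1 therefore makes the two cases exclusive. Lemmas 3 and 4 complete the proof.

**Lemma 3: Parallel gradients force a Bregman score.** If (3) holds, then $s$ is a Bregman score.

*Proof. Step 1: a smooth multiplier.* Write $G^{-1}\nabla_xD=\lambda z$ for $z\ne0$. The first component of the left side is smooth and vanishes where $z_1=0$, so its quotient by $z_1$ is smooth. Hence $\lambda$ extends smoothly across the diagonal, where it equals one. Monotonicity along rays gives $\lambda\ge0$.

*Step 2: $G$ is a multiple of a Hessian.* All differential forms here are in the variable $x$. Put $\omega_i=\sum_jG_{ij}\,dx_j$. Then $dD=\lambda\sum_iz_i\omega_i$, and symmetry of $G$ gives $\sum_idx_i\wedge\omega_i=0$. Near the diagonal, the identity $d(dD)=0$ therefore reads

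$$\sum_iz_i\big(d\omega_i+d\log\lambda\wedge\omega_i\big)=0 .$$

Set $\xi=x-te_i$, divide by $t$ and let $t\to0$. This gives

$$d\omega_i=-\theta\wedge\omega_i,\qquad\theta:=d_x\log\lambda(\xi,x)\big|_{\xi=x}.$$

Differentiating once more gives $d\theta\wedge\omega_i=0$ for every $i$. The $\omega_i$ form a basis at each point and $d\ge3$, so $d\theta=0$.

On the convex set $\Omega$ we may write $\theta=du$. Each form $e^u\omega_i$ is then closed, so $e^uG$ is the Jacobian of a map. This Jacobian is symmetric, so $e^uG=\nabla^2\phi$ for a smooth $\phi$. Since $\nabla_xB_\phi=\nabla^2\phi(x)z$,

$$\nabla_xD=\lambda e^{-u}\,\nabla_xB_\phi. \tag{5}$$

Suppose $s$ is analytic. Then so is $D$, because $\nabla a$ and $\nabla b$ are the two partial gradients of $s$ on the diagonal. The quotient $\lambda$ is then analytic, and so are $u$ and $\phi$.

*Step 3: one profile for each pattern.* Fix $\xi$. Along each ray from $\xi$, the function $B_\phi(\xi,\cdot)$ has positive derivative away from $\xi$. The pair $(r,\omega)=(B_\phi,z/|z|)$ is therefore a coordinate system on $\Omega\setminus\{\xi\}$. Its range is an open set $\{0<r<R(\omega)\}$. So $R$ is lower semicontinuous and attains a minimum $R_0\in(0,\infty]$ on the sphere.

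By (5), $D$ has zero derivative in $\omega$ and non-negative derivative in $r$. The sphere is connected, so $D=f(r)$ for $r<R_0$, with $f$ continuous and non-decreasing.

If the sublevel sets are compact, then $f(r)\to\infty$ as $r\to R_0$ along a minimising ray. No other ray can reach the value $R_0$, so $R\equiv R_0$. If $s$ is analytic, then on each ray $D$ is the analytic continuation of $f$ to $(0,R(\omega))$. Any two continuations agree on their common interval. In both cases $D(\xi,\cdot)$ is a continuous non-decreasing function of $B_\phi(\xi,\cdot)$. Absorbing $a(\xi)$ into this function gives a Bregman score. □

**Lemma 4: One oblique pattern gives universality.** If (3) fails at a pair $(\xi_*,x_0)$, then the family is universal.

*Proof.* The term $b(x)$ cancels in the softmax. Multiplying a weighted memory by $e^{-\beta a(\xi)}$ removes $a$. So assume $s=-D$.

*Step 1: the level set.* Failure of (3) implies $\xi_*\ne x_0$ and $\nabla_xD(\xi_*,x_0)\ne0$. Let $\Gamma$ be a small closed disc about $x_0$ in the hypersurface $\{x:D(\xi_*,x)=D(\xi_*,x_0)\}$. Take it so small that $D(\eta,q)\ge c|\eta-q|^2$ on $\Gamma\times\Gamma$ for some $c>0$. Give $\Gamma$ the Riemannian metric induced by $G$.

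Let $n(q)$ be the $G(q)$-normal to $\Gamma$, scaled so that $\nabla_xD(\xi_*,q)\cdot n(q)=-1$. Split

$$\xi_*-q=e(q)+\gamma(q)\,n(q),\qquad e(q)\text{ tangent to }\Gamma .$$

The normal is parallel to $G^{-1}\nabla_xD$, so the failure of (3) means that $e(x_0)\ne0$.

*Step 2: the memory and its map.* Let $U$ and $\nu$ be smooth functions on $\Gamma$, independent of $\beta$. For $\eta\in\Gamma$, place the mass $(\beta/2\pi)^{k/2}e^{U(\eta)}\,d\mathrm{vol}(\eta)$ at the point $\xi=\eta+\nu(\eta)n(\eta)/\beta$. Add an atom of mass $e^{\beta D(\xi_*,x_0)}/\beta$ at $\xi_*$. We claim that, as $\beta\to\infty$,

$$T\Big(q+\frac{t\,n(q)}\beta\Big)=q+\frac1\beta\Big[\operatorname{grad}U+m+\nu n+e^{t-U}(\xi_*-q)+o(1)\Big]. \tag{6}$$

The functions on the right are evaluated at $q$. The continuous function $m(q)\in\mathbb R^d$ depends only on $D$ and $\Gamma$. The error is uniform for bounded $t$ and for $q$ in a compact subset of the interior of $\Gamma$.

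To prove (6), let $x=q+tn(q)/\beta$. Taylor's theorem gives

$$\beta D(\xi,x)=\beta D(\eta,q)+\nu(\eta)\,\nabla_\xi D(\eta,q)\cdot n(\eta)+t\,\nabla_xD(\eta,q)\cdot n(q)+O(1/\beta).$$

The two gradients equal $\pm G(q)(\eta-q)+O(|\eta-q|^2)$, and $\eta-q$ is tangent at $q$ up to an error of the same order. Both middle terms are thus $O(|\eta-q|^2)$. It follows that

$$e^{-\beta D(\xi,x)}=e^{-\beta D(\eta,q)}\big(1+O(|\eta-q|^2+1/\beta)\big).$$

Use geodesic normal coordinates $y\in T_q\Gamma$ for $\eta$. There are a quadratic map $Q_q$ and a cubic form $C_q$, both smooth in $q$, with

$$\eta-q=y+Q_q(y)+O(|y|^3),\qquad D(\eta,q)=\tfrac12|y|_G^2+C_q(y)+O(|y|^4).$$

In the same coordinates, $e^Ud\mathrm{vol}=e^{U(q)}(1+dU_q(y)+O(|y|^2))\,dy$.

Substitute $y=\mathsf y/\sqrt\beta$. The lower bound on $D$ gives a Gaussian majorant for the remainders, and it makes the region outside the coordinate patch exponentially small. The total softmax weight of the surface patterns, before normalisation, is $e^{U(q)}(1+o(1))$. In their first moment about $q$, the term of order $\beta^{-1/2}$ is odd and integrates to zero. What remains is

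$$\frac{e^{U(q)}}\beta\Big(\mathbb E\big[\mathsf y\,dU_q(\mathsf y)+Q_q(\mathsf y)-\mathsf y\,C_q(\mathsf y)\big]+\nu(q)n(q)+o(1)\Big),$$

where $\mathsf y$ is a standard Gaussian vector in $T_q\Gamma$. The first term of the expectation is $\operatorname{grad}U(q)$. The other two define $m(q)$. Finally, the atom has weight $e^t(1+o(1))/\beta$ at $x$. Dividing the combined first moment by the combined weight gives (6).

*Step 3: setting the pull.* Split $m=m^\parallel+m^\perp n$ with $m^\parallel$ tangent. Let $\alpha>0$ be a smooth function on $\Gamma$ with $\alpha|\gamma|\le\frac14$. Choose

$$t_*=U+\log\alpha,\qquad\nu=t_*-m^\perp-\alpha\gamma .$$

Describe a query by $q$ and $\zeta=t-t_*(q)$. The map $(q,l)\mapsto q+l\,n(q)$ is a smooth chart near $\Gamma$. Reading (6) in this chart gives

$$q'=q+\frac1\beta\Big[\operatorname{grad}U+m^\parallel+\alpha\exp(\zeta)\,e(q)+o(1)\Big],\qquad\zeta'=\alpha\gamma\,(\exp(\zeta)-1)+o(1). \tag{7}$$

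For $|\zeta|\le1$ we have $|\zeta'|\le|\zeta|/2+o(1)$. So, for each fixed $\kappa\in(0,1]$ and all large $\beta$, the bound $|\zeta|\le\kappa$ implies $|\zeta'|<\kappa$.

*Step 4: rescaling.* Fix $V$, $\chi$ and $W$. Take coordinates $y\in\mathbb R^k$ on $\Gamma$, centred and orthonormal at $x_0$, in which $e(x_0)=\ell e_k$ with $\ell>0$. Fix $\alpha_0,\alpha_1>0$ with $2\alpha_0\sup|\gamma|\le\frac14$ and $\alpha_1\sup|\chi|<\alpha_0\ell$. For a small $r>0$ put

$$U(y)=r\alpha_1V(y/r)-\big(m^\parallel(x_0)+\alpha_0\ell e_k\big)\cdot y,\qquad\alpha(y)=\alpha_0+\frac{\alpha_1}\ell\,\chi(y/r).$$

This $\alpha$ meets the conditions of Step 3. At $y=rw$, uniformly for $w\in W$ as $r\to0$,

$$\operatorname{grad}U+m^\parallel+\alpha\,e\ \longrightarrow\ \alpha_1\big(\nabla V(w)+\chi(w)e_k\big).$$

Choose $r$ small, then $\kappa$ small, and then $\beta$ large. By (7), condition (4) holds in the coordinates $(w,\zeta/\kappa)$ with $\tau=\alpha_1/(r\beta)$. Lemmas 1 and 2 prove universality. □

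### C.3 PROOFS OF PROPOSITION 2 AND COROLLARY 1

*Proof of Proposition 2.* Assume that no memory has a trap at any temperature. By Lemma 1, no weighted memory has one. We show that $s$ is a divergence score.

*Step 1: no closed walk has positive gain.* Define the gain $c(x,y)=s(y,x)-s(x,x)$. Suppose a closed walk has positive total gain. Then some cycle of distinct points $x_1,\dots,x_l$ has positive mean gain $\bar c$. Choose offsets with $a_{j+1}=a_j-c(x_j,x_{j+1})+\bar c$, with indices taken cyclically. Then

$$s(x_{j+1},x_j)+a_{j+1}>s(x_j,x_j)+a_j\quad\text{for every }j .$$

Perturb the offsets so that, for each $j$, the maximiser of $i\mapsto s(x_i,x_j)+a_i$ is unique. It differs from $j$. Store $x_i$ with mass $e^{\beta a_i}$, and take small disjoint closed balls around these points. For large $\beta$, the map sends each ball into the interior of a different one. Their union is a trap, which is a contradiction.

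*Step 2: the function $D$.* We use the potential construction of Rochet (1987). Fix a base point $o$, and let $u(x)$ be the supremum of the total gain over walks from $x$ to $o$. Step 1 gives $u(x)\le-c(o,x)$, so $u$ is finite. By its definition,

$$c(x,\xi)\le u(x)-u(\xi)\le-c(\xi,x).$$

Both bounds equal $\nabla_\xi s(x,x)\cdot(\xi-x)+O(|\xi-x|^2)$. Hence $\nabla u(x)=-\nabla_\xi s(x,x)$, and $u$ is smooth. The function $D(\xi,x)=u(x)-u(\xi)-c(x,\xi)$ is smooth, non-negative and zero on the diagonal. Moreover $s=a+b-D$ with $a=-u$ and $b(x)=u(x)+s(x,x)$.

*Step 3: monotonicity along rays.* Suppose it fails. Then $g:=\nabla_xD(\xi,x_0)\cdot(\xi-x_0)>0$ at some pair. Absorb $a$ into the masses. Store $x_0$ with mass one and $\xi$ with mass $10e^{\beta D(\xi,x_0)}/(g\beta)$.

The map takes its values on the line $x_0+t(\xi-x_0)/(g\beta)$. On this line $\beta D(x_0,x)\to0$ and $\beta(D(\xi,x)-D(\xi,x_0))\to t$. The map therefore converges locally uniformly to $t\mapsto10e^{-t}$. For large $\beta$ it sends each of the intervals $[-1,1]$ and $[3,30]$ into the interior of the other. By continuity, thin closed neighbourhoods of the two segments together form a trap. This is again a contradiction. □

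*Proof of Corollary 1.* Proposition 1 gives (c) ⇒ (a). A trap excludes an energy, so (a) ⇒ (b). Under (b), Proposition 2 makes $s$ a divergence score, and the family is not universal. Theorem 2 then gives (c). □

## D PROOFS FOR SECTIONS 3.3, 4 AND 5

### D.1 PROOF OF COROLLARY 2

On compact sets, $T$ depends continuously on the patterns. Each simulation (2) therefore holds on an open set of memories. The field $X(y)=-y$ gives the trap. For the entropy we use a standard horseshoe argument; compare Kennedy & Yorke (2001).

*Step 1: the field.* Let $g(u)=\frac34\cos(4\pi u)$ and $H(u,u')=(g(u)-u'/10,\ u/2)$. This is an orientation-preserving diffeomorphism of the plane. It maps the square $S=[-1,1]^2$ into $[-0.85,0.85]\times[-0.5,0.5]$.

Such a diffeomorphism is smoothly isotopic to the identity. Its mapping torus is thus diffeomorphic to $\mathbb R^2\times S^1$, which we embed in the ball of radius $\frac12$ in $\mathbb R^3$. Let $X$ be the suspension field, with return time one, near the compact set swept out by $S$ in one turn. Cut it off elsewhere. In the remaining $d-6$ coordinates let $X$ be $\dot y=-y$.

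*Step 2: returns.* Simulate $X$ with a small $\varepsilon$. For a query whose decoded state lies in $S$, join the points $\Pi(T^jx)$ by segments of duration $\tau$. The resulting path solves $\dot y=X(y)+O(\varepsilon)$. Its extra coordinates stay $O(\varepsilon)$, and its angle advances at speed at least $\frac12$.

By Grönwall's inequality, each return to the section lies within $1/20$ of the $H$-image of the previous one. By induction all returns lie in $S$, and the path stays in $\mathbb B$ forever. The first coordinates $u_i$ of the returns depend continuously on $x$ and satisfy

$$|u_{i+1}-g(u_i)|<\tfrac14 .$$

*Step 3: all itineraries.* Let $I_0=[-\frac12,-\frac14]$ and $I_1=[\frac14,\frac12]$. On each, $g$ takes both values $\pm\frac34$. Start with an arc of queries on which $u_0$ covers $[-\frac12,\frac12]$. If $u_i$ covers this interval on a subarc, then for either $j$ some smaller subarc is mapped by $u_i$ onto $I_j$. On that smaller subarc, $u_{i+1}$ covers $[-\frac12,\frac12]$. So all $2^N$ itineraries of length $N$ occur.

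The intervals are disjoint, the crossings are uniformly transverse, and $\Pi$ is uniformly continuous. Orbits with different itineraries therefore separate by a fixed distance within $2(N+1)/\tau$ steps. The queries whose orbits stay in $\Pi^{-1}(\mathbb B)$ form a compact forward-invariant set. On it the topological entropy is at least $(\tau/2)\log2$. □

### D.2 PROOF OF COROLLARY 3, AND THE ROWS OF TABLE 1

*Part (i).* If $\delta$ is a function of a positive-definite quadratic form, that function is continuous and non-decreasing. Proposition 1 then applies with a quadratic $\phi$.

Conversely, suppose case (i) of Theorem 1 holds, so that $\nabla\Phi=-K\,\Sigma^{-1}z$. This gradient is normal to the ellipsoids on which $z^\top\Sigma^{-1}z$ is constant. Hence $\Phi$ is a function of that quadratic form. Differentiating along rays shows that $K$ is one too, and therefore so is $\delta$.

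*Part (ii).* The function $\delta_{\mathbf c}$ is continuous, even and homogeneous of degree two, and $\delta_{\mathbf c}(z)\ge c_d|z|^2/d$. So part (i) applies. If $\delta_{\mathbf c}$ is a function of a positive-definite quadratic form, homogeneity makes it a quadratic form. Invariance under signed permutations then gives $\delta_{\mathbf c}=\lambda|z|^2$. At a vector with $j$ ones and $d-j$ zeros this reads $c_{d-j+1}+\dots+c_d=\lambda j$. Hence $\mathbf c$ is constant. □

*The table.* The first two rows are Bregman scores, with $\phi$ quadratic or $\phi=\sum_ix_i\log x_i$.

The reverse Kullback–Leibler and Jensen–Shannon divergences are analytic. They are strictly convex in $x$, with positive-definite Hessian and minimum at $\xi$, so they define divergence scores. At $x=(1,\dots,1)$ the matrix $G$ is a multiple of the identity. Their gradients there are proportional to $(\log\xi_i)_i$ and $(\log\frac{1+\xi_i}2)_i$. At $\xi=(2,3,1,\dots,1)$ neither is parallel to $\xi-x$, so (3) fails.

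The three coordinatewise distances have the form $\sum_iq(z_i)$, where $q(0)=0$ and $q$ grows linearly. By symmetry under signed permutations, such a distance is a function of a quadratic form only if it is radial. That would give $q(\sqrt2t)=2q(t)$, which contradicts linear growth.

In the last two rows $\Sigma$ is a positive multiple of the identity. For $\log\cosh$ we have $vK=-\nabla K/\beta$. For the squared distance, $vK$ is not curl-free, because $z_2\tanh z_1$ and $z_1\tanh z_2$ are different functions.

### D.3 PROOF OF PROPOSITION 3

As in Anonymous (2027, Theorem 2), the rearrangement inequality makes $\delta_{\mathbf c}$ the minimum over all assignments of gate entries to coordinates. So $\delta_{\mathbf c}(\xi_\mu-y)\le\sum_ig_{\mu i}(\xi_{\mu i}-y_i)^2$ for every $y$, with equality at $y=x$. Jensen's inequality gives

$$E(x)-E(y)=\log\sum_\mu p_\mu e^{\beta[\delta_{\mathbf c}(\xi_\mu-x)-\delta_{\mathbf c}(\xi_\mu-y)]}\ \ge\ \beta\sum_{\mu,i}p_\mu g_{\mu i}\big[(\xi_{\mu i}-x_i)^2-(\xi_{\mu i}-y_i)^2\big].$$

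At $y=P(x)$, each $y_i$ is the mean of the $\xi_{\mu i}$ under the weights $p_\mu g_{\mu i}$. The right side then equals $\beta\sum_i\bar g_i(y_i-x_i)^2$.

For the second claim, write

$$P(x)_i-\xi_{\nu i}=\frac1{\bar g_i}\sum_{\mu\ne\nu}p_\mu g_{\mu i}(\xi_{\mu i}-\xi_{\nu i}),$$

and use $g_{\mu i}\le1$ and $\bar g_i\ge c_d$. □

## E RELATED WORK

**Hopfield energies.** Ramsauer et al. (2021), Krotov & Hopfield (2021) and Santos et al. (2025) construct energies together with matching updates. Anonymous (2027) is the closest work, and it supplies our questions. Its converse concerns one form of energy and one form of score, for a given pattern set. Ours allows any continuous energy and ranges over all pattern sets. In the name "universal Hopfield network" of Millidge et al. (2022), the word refers to a common design template and not to dynamics.

**Mean shift and Bregman divergences.** The pattern readout is a mean shift step. For radial kernels, Cheng (1995) identifies the shadow kernel whose gradient it follows, and the function $\Phi$ of Theorem 1 plays that role. Comaniciu & Meer (2002) prove ascent, and Yamasaki & Tanaka (2023) study convergence of the iterates. Razakarivony & Barrau (2020) handle other distances by replacing the mean with a matching minimiser, such as the median. Savage (1971) and Banerjee et al. (2005a) show that the losses minimised by the mean are Bregman divergences. Those characterisations start from an additive loss. Corollary 1 assumes only the absence of traps, and derives the additive form.

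**Realising dynamics.** Kumar et al. (2026) and Aguilera & De Martino (2026) store cycles or chaotic attractors through asymmetric couplings. Here each pattern serves as its own key and value, and the score may be symmetric. Realising arbitrary dynamics on an attracting or invariant manifold is an established method, used by Smale (1976) for competing species and by Poláčik (1995) for parabolic equations. Funahashi & Nakamura (1993) approximate finite-time trajectories with unconstrained recurrent networks. The corrector in Lemma 2 is classical first-order averaging (Sanders et al., 2007). Our contribution is to show that a mismatch between score and readout supplies a controllable drift, and that one such drift is enough to produce every flow.
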